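# Which distributional changes can hide from all principal components?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change detection by PCA often monitors the marginal distributions of the projections of standardized data. We ask which changes go unnoticed even when all $D$ projections are monitored. For normal data and almost every correlation matrix, we prove that such a change must alter at least $D$ of the variances and correlations, and that any $D$ correlations are enough. A change in the variances alone cannot hide, but there is always one that hides to first order. As a result, the projections need of the order of $\varepsilon^{-4}$ observations to detect every variance change of size $\varepsilon$, where the original variables need $\varepsilon^{-2}$. We also determine how the projections can be ranked by their sensitivity to increases in variance: exactly $(D-1)!$ of the $D!$ rankings are impossible. For $D=2$, this says that the minor projection is the most sensitive.

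## 1 Introduction

Principal component analysis (PCA) has long been a standard tool in statistical process control (Jackson and Mudholkar, 1979). Kuncheva and Faithfull (2014) proposed judging each projection by how far its marginal distribution moves when the data change, and argued for monitoring the least varying ones. Tveten (2019) measured this movement by the Hellinger distance and expressed it in the parameters of the original data. For two variables, he proved that the minor projection is the more sensitive when one mean changes, when one variance increases, and for most changes in correlation. Higher dimensions were studied by simulation. Tveten and Glad (2019) then built an online method that detects changes in a whole covariance matrix from the marginal variances of selected projections.

All such methods discard the dependence that a change creates between the projections. Some changes must therefore be missed, however the projections are selected. We call these changes *invisible*. In the rotated coordinates they are trivial to describe, since they are the off-diagonal perturbations of the covariance matrix. That description does not tell us whether a few faulty sensors, or a change in the sensors' gains, can be invisible. The goal of this article is to answer the question in terms of the variances and correlations of the original data.

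Our study differs from the earlier ones in three ways. First, we look for the changes to which no projection is sensitive, so the limitations we find apply to every rule for selecting projections. Secondly, the results are proved in every dimension $D$. Thirdly, variances and correlations may change together, by unequal and arbitrarily large amounts.

Two lines of work in matrix theory are close to ours. The inequality behind Proposition 1 is due to Fiedler (1961), and only its interpretation is new. The linearization of our problem concerns the Jacobian of the eigenvalues with respect to selected parameters, and is thus related to the eigenvalue completion problem solved for generic complex matrices by Helton, Rosenthal and Wang (1997). Correlation matrices are not generic in their sense, and excluding large invisible changes is a nonlinear problem.

In short, for almost every correlation matrix with $D\ge3$, the sparsest invisible change alters exactly $D$ parameters. The $D$ variances form a special set. They admit no invisible change, but standardizing the data forces one direction of change to be invisible to first order. That direction determines both the worst-case detection rate and the possible rankings of the projections.

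Section 2 sets up the problem. Section 3 treats invisible changes, and Section 4 treats the sensitivity to changes in variance. All proofs are in Appendix A.

## 2 Problem formulation

Let $D\ge2$. An observation $x_t\in\mathbb R^D$ has distribution $N(0,\Sigma_0)$ before the change and $N(\mu_1,\Sigma_1)$ after it. The data are standardized by the pre-change parameters, so $\Sigma_0=(\rho_{di})$ is a positive definite correlation matrix. We assume throughout that the variables cannot be split into two mutually uncorrelated groups. For $D=2$, this means $\rho_{12}\neq0$. Write

$$\Sigma_1=ARA,\qquad A=\operatorname{diag}(a),\quad a\in(0,\infty)^D,$$

where $R$ is a positive definite correlation matrix. By the *parameters* we mean the $D$ variances and the $D(D-1)/2$ correlations. A change alters the $d$'th variance if $a_d\ne1$, and it alters a correlation if $R_{di}\ne\rho_{di}$. A *rescaling* is a change with $\mu_1=0$ and $R=\Sigma_0$.

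Let $\{\lambda_j,v_j\}_{j=1}^D$ be an orthonormal eigensystem of $\Sigma_0$, with $\lambda_1\ge\dots\ge\lambda_D$. The projections are $y_{j,t}=v_j^\top x_t$. Following Tveten (2019), the *sensitivity* $H_j$ is the Hellinger distance between the distributions of $y_{j,t}$ before and after the change. If $\mu_1=0$, then

$$H_j^2=1-\left(\frac{2\sqrt{r_j}}{1+r_j}\right)^{1/2},\qquad r_j=\frac{v_j^\top\Sigma_1v_j}{\lambda_j}.\tag{1}$$

**Definition 1.** A change $(\mu_1,\Sigma_1)\ne(0,\Sigma_0)$ is *invisible* if $H_1=\dots=H_D=0$.

**Remarks.** (i) The $v_j$ form a basis, so a change is invisible exactly when $\mu_1=0$ and all $r_j=1$. We take $\mu_1=0$ from now on.

(ii) "Almost every $\Sigma_0$" refers to Lebesgue measure on the correlations. Such statements hold with probability one for the uniformly drawn matrices in the simulations of Tveten (2019).

## 3 Invisible changes

We begin with rescalings. For $b\in\mathbb R^D$ and $B=\operatorname{diag}(b)$, define the quadratic form

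$$Q(b)=\tfrac12\big\|\Sigma_0^{-1/2}(B\Sigma_0-\Sigma_0B)\Sigma_0^{-1/2}\big\|_F^2 .$$

The first result says that a non-uniform rescaling inflates the projections with $\lambda_j<1$ more, in weighted average, than those with $\lambda_j>1$.

**Proposition 1.** *Every rescaling satisfies*

$$\sum_{j=1}^D(1-\lambda_j)\,r_j=Q(a),$$

*and $Q(a)>0$ unless all $a_d$ are equal. In particular, no rescaling is invisible.*

Nonnegativity of this sum is Fiedler's inequality $\Sigma_0\circ\Sigma_0^{-1}\succeq I$, where $\circ$ is the entrywise product. Our main result covers every set of parameters that a change might alter.

**Theorem 2.** *For almost every $\Sigma_0$, the following holds for every set $P$ of parameters. Consider the invisible changes that alter no parameter outside $P$.*

1. *If $|P|<D$, there are none.*
2. *If $|P|=D$ and $P$ contains a variance, there are at most finitely many.*
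3. *If $P$ contains $D$ correlations, or if $|P|>D$, there are infinitely many, and they come arbitrarily close to $\Sigma_0$.*

*In particular, for $D\ge3$, the smallest number of parameters altered by an invisible change is exactly $D$.*

Suppose that a change is confined to the variances and mutual correlations of $K$ variables. By the theorem, it is always visible if $K(K+1)/2<D$, and it can be invisible if $K(K+1)/2>D$. With $D=100$, no change within a group of 13 variables can hide, while every group of 14 admits one that does.

**Remarks.** (i) The words "almost every" cannot be dropped. If $\Sigma_0$ is a Toeplitz matrix with distinct eigenvalues, each eigenvector is symmetric or antisymmetric under reversal of the coordinates. For $D\ge3$, adding a small $t$ to $\rho_{12}$ and subtracting it from $\rho_{D-1,D}$ is then invisible.

(ii) Proposition 1 depends on standardization. The covariance matrices

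$$\begin{pmatrix}5&2\\2&2\end{pmatrix}\quad\text{and}\quad\frac1{77}\begin{pmatrix}529&46\\46&10\end{pmatrix}$$

have the same correlation, and both have variances 6 and 1 along the principal axes $(2,1)/\sqrt5$ and $(-1,2)/\sqrt5$ of the first. PCA of unstandardized data can therefore miss a rescaling completely.

## 4 Sensitivity to changes in variance

Standardization also has a cost. Let $W$ be the matrix of squared loadings, $W_{jd}=v_{jd}^2$. To first order, the rescaling $a=\mathbf 1+b$ changes the vector $r$ by $2Wb$. Since $\Sigma_0$ has unit diagonal,

$$\sum_{j=1}^D(1-\lambda_j)W_{jd}=0,\qquad d=1,\dots,D.\tag{2}$$

Thus $W$ is always singular, and rescalings along its kernel have only a second-order effect. The next result gives the size of that effect.

**Proposition 3.** *Let $m(\varepsilon)$ be the infimum of $\max_jH_j$ over rescalings with $\|a-\mathbf 1\|_2\ge\varepsilon$. For every $\Sigma_0$, there is a $\gamma\in(0,\infty)$ such that $m(\varepsilon)/\varepsilon^2\to\gamma$ as $\varepsilon\to0$. For almost every $\Sigma_0$, the kernel of $W$ is spanned by a unit vector $\beta$ with no zero entries, and*

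$$\gamma=\frac{Q(\beta)}{4\sum_j|1-\lambda_j|}.$$

For $D=2$, we get $\beta=(1,-1)^\top/\sqrt2$ and $\gamma=|\rho_{12}|/\{4(1-\rho_{12}^2)\}$.

To see what this means for detection, suppose that $\Sigma_0$ is known and that $x_1,\dots,x_n$ are independent $N(0,A\Sigma_0A)$. Call a test *marginal* if it depends on the data only through the $D$ empirical distributions of $y_{j,1},\dots,y_{j,n}$, $j=1,\dots,D$. This includes every test based on the sample means, variances or histograms of the projections. The *risk* of a test is its type I error probability plus its largest type II error probability.

**Proposition 4.** *Fix any $\Sigma_0$, let $\varepsilon_n\to0$, and consider testing $a=\mathbf 1$ against $\|a-\mathbf 1\|_2\ge\varepsilon_n$.*

1. *If $n\varepsilon_n^4\to\infty$, there are marginal tests whose risk tends to 0.*
2. *If $n\varepsilon_n^4\to0$, the infimum of the risk over marginal tests tends to 1.*

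By comparison, the sample variances of the unrotated variables succeed as soon as $n\varepsilon_n^2\to\infty$. The exponent is the one familiar from models with singular Fisher information (Rotnitzky et al., 2000). Here the singularity is created by the monitoring method, for every $\Sigma_0$.

Finally, we return to the question of which projections are the most sensitive. A *variance increase* is a rescaling with all $a_d\ge1$. A ranking $(j_1,\dots,j_D)$ of the projections is *possible* if some variance increase gives $H_{j_1}>\dots>H_{j_D}$.

**Theorem 5.** *For almost every $\Sigma_0$, the ranking $(j_1,\dots,j_D)$ is possible if and only if*

$$\frac{\lambda_{j_1}+\dots+\lambda_{j_k}}{k}<1\quad\text{for some }k,\tag{3}$$

*and exactly $(D-1)!$ rankings are impossible. Condition (3) is necessary for every $\Sigma_0$.*

For $D=2$, the only possible ranking is $H_2>H_1$. This extends Proposition 3(i) of Tveten (2019) from one increasing variance to any two unequal increases. In higher dimensions, the bivariate rule survives as the exclusion of a fraction $1/D$ of the rankings, and $H_1>\dots>H_D$ is always among those excluded. For almost every $\Sigma_0$, the first projection can be ranked highest if and only if $\lambda_2>1$, and the last can be ranked lowest if and only if $\lambda_{D-1}<1$.

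## 5 Concluding remarks

The results support using PCA for sparse changes: for almost every correlation matrix, some projection reacts to each change in fewer than $D$ parameters. Denser changes can be missed, and dense rescalings can take very long to detect. The latter problem has a simple remedy. Since $\beta$ has no zero entries, the map $b\mapsto(Wb,b_d)$ is injective for each $d$. Monitoring any one original variance along with the projections therefore restores first-order sensitivity to all rescalings.

We have treated $\Sigma_0$ as known and $D$ as fixed. It would be interesting to find out how small $\max_jH_j$ can be for sparse changes as $D$ grows.

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields* 131, 528–552.

Fiedler, M. (1961). Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten* 23, 197–199.

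Helton, W., Rosenthal, J. and Wang, X. (1997). Matrix extensions and eigenvalue completions, the generic case. *Transactions of the American Mathematical Society* 349, 3401–3408.

Jackson, J. E. and Mudholkar, G. S. (1979). Control procedures for residuals associated with principal component analysis. *Technometrics* 21, 341–349.

Kuncheva, L. I. and Faithfull, W. J. (2014). PCA feature extraction for change detection in multidimensional unlabeled data. *IEEE Transactions on Neural Networks and Learning Systems* 25, 69–80.

Mumford, D. (1976). *Algebraic Geometry I: Complex Projective Varieties*. Springer.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 323–339.

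Tveten, M. (2019). Which principal components are most sensitive to distributional changes? arXiv:1905.06318.

Tveten, M. and Glad, I. K. (2019). Online detection of sparse changes in high-dimensional data streams using tailored projections. arXiv:1908.02029.

## A Appendix: Proofs

We write $\Sigma=\Sigma_0$ and first collect some formulas for rescalings. For $b\in\mathbb R^D$, let $q_j(b)=v_j^\top B\Sigma Bv_j/\lambda_j$. The rescaling $a=\mathbf 1+b$ has

$$r=q(a)=\mathbf 1+2Wb+q(b).\tag{4}$$

Put $M=\Sigma^{-1/2}B\Sigma^{1/2}$. The unit diagonal of $\Sigma$ gives $\operatorname{tr}(B\Sigma B)=\operatorname{tr}B^2=\operatorname{tr}M^2$. Hence

$$\sum_j(1-\lambda_j)q_j(b)=\operatorname{tr}(MM^\top)-\operatorname{tr}M^2=\tfrac12\|M-M^\top\|_F^2=Q(b).\tag{5}$$

The entries of $B\Sigma-\Sigma B$ are $(b_d-b_i)\rho_{di}$. By our standing assumption, $Q(b)=0$ if and only if $b$ is constant. The columns of $W$ sum to 1, so the entries of any vector in $\ker W$ sum to 0. It follows that

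$$Q(\beta)>0\quad\text{for all nonzero }\beta\in\ker W.\tag{6}$$

**Proof of Proposition 1.** The identity is (5) applied to $a$. If all $r_j=1$, then $Q(a)=\sum_j(1-\lambda_j)=0$, so $a$ is constant. Then $r_j=a_1^2$, which forces $a=\mathbf 1$. The same argument applies if the $a_d$ are only nonnegative. ∎

### Preparations for Theorem 2

We write invisibility as a system of polynomial equations, which we study over $\mathbb C$ by induction on $D$. The facts used about dimension and constructible sets can be found in Mumford (1976).

Fix $P$. Let $\theta=(b,e)\in\mathbb C^P$ have one coordinate $b_d$ for each variance in $P$ and one coordinate $e_{di}$ for each correlation in $P$. Let $B$ be the diagonal matrix and $E$ the symmetric zero-diagonal matrix with these entries, and zeros elsewhere. With one more variable $c\in\mathbb C$, define

$$N=(cI+B)\Sigma(cI+B)-c^2\Sigma+E,$$

$$\Phi_j(c,\theta)=v_j^\top Nv_j=v_j^\top(2c\lambda_jB+B\Sigma B+E)v_j,\qquad j=1,\dots,D.\tag{7}$$

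A change confined to $P$ corresponds to $c=1$, $B=A-I$ and $E=A(R-\Sigma)A$, for which $N=\Sigma_1-\Sigma$. This correspondence is injective, and it covers all small real $\theta\neq0$. The change is invisible exactly when $\Phi(1,\theta)=0$.

By a *system* we mean any map of the form $cL_1b+L_2e+G(b)$, where $L_1,L_2$ are linear and $G$ is a vector of quadratic forms. Its *linear part* is $L\theta=L_1b+L_2e$. Its zeros are preserved by the *scalings* $(c,b,e)\mapsto(tc,tb,t^2e)$, $t\in\mathbb C\setminus\{0\}$. A zero is *nontrivial* if $\theta\ne0$. A system is *rigid* if $L$ is injective and there are no nontrivial zeros.

**Lemma 6.** *Let systems $\Phi^{(n)}$ converge coefficientwise to a system $\Phi$ with injective linear part, and let each $\Phi^{(n)}$ have a nontrivial zero. After scaling, a subsequence of these zeros converges to a nontrivial zero of $\Phi$. In particular, every system close enough to a rigid one is rigid.*

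*Proof.* Scale the zeros so that $|c|^2+\|b\|^2+\|e\|=1$. A subsequence converges to a zero of $\Phi$. If this zero were trivial, it would have $|c|=1$, and we could scale again to get $c_n=1$ and $0\ne\theta_n\to0$. Then $0=\Phi^{(n)}(1,\theta_n)=L\theta_n+o(\|\theta_n\|)$, contradicting injectivity. ∎

The next lemma reduces our task to finding one example for each $P$.

**Lemma 7.** *Fix $P$. If (7) has injective linear part for one correlation matrix with distinct eigenvalues, then it does so for almost every correlation matrix. The same is true of rigidity.*

*Proof.* Almost every $\Sigma$ has distinct eigenvalues, since the discriminant is a polynomial in the correlations that is nonzero at the given matrix. For such $\Sigma$, an invertible Vandermonde matrix takes $\Phi$ to the system $\Psi_k=\operatorname{tr}(\Sigma^kN)$, $k=0,\dots,D-1$. The coefficients of $\Psi$ are polynomials in the correlations. Injectivity means that some maximal minor is nonzero, which proves the first claim.

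By Chevalley's theorem on projections, the set of complex $(\rho_{di})$ for which $\Psi$ is not rigid is constructible. It therefore either lies in a proper algebraic subset or contains the complement of one. By Lemma 6, it misses a nonempty open set of real points, which excludes the second alternative. ∎

The examples are built by adding one weakly correlated variable. Let $D\ge3$, and let $\Sigma'$ be a correlation matrix of dimension $D-1$ with eigensystem $\{\lambda'_j,v'_j\}$. Suppose its eigenvalues are distinct and different from 1. The last condition holds almost everywhere, because $\det(\Sigma'-I)\ne0$ when all correlations equal $1/2$. For $z\in\mathbb R^{D-1}$, set

$$\Sigma_\varepsilon=\begin{pmatrix}\Sigma'&\varepsilon h\\ \varepsilon h^\top&1\end{pmatrix},\qquad h=(I-\Sigma')z,\qquad \zeta_j=z^\top v'_j.$$

For small $\varepsilon$, this is a correlation matrix with distinct eigenvalues. We label them so that they tend to $\lambda'_1,\dots,\lambda'_{D-1},1$. First-order perturbation theory gives the eigenvectors

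$$v_j=\begin{pmatrix}v'_j\\-\varepsilon\zeta_j\end{pmatrix}+O(\varepsilon^2)\quad(j<D),\qquad v_D=\begin{pmatrix}\varepsilon z\\1\end{pmatrix}+O(\varepsilon^2).\tag{8}$$

Suppose that variable $D$ is involved in at most one parameter of $P$. Let $P'$ consist of the parameters of $P$ that do not involve it. Write $\Phi'(c,\theta')$ for the system of $(\Sigma',P')$ and $L'$ for its linear part. Inserting (8) in (7) gives the following limit systems as $\varepsilon\to0$.

* **Case (a): $P$ contains the variance of variable $D$.** The limit is
$$\big(\Phi',\ 2cb_D+b_D^2\big).$$
* **Case (b): $P$ contains the correlation of variables $d$ and $D$.** After substituting $e_{dD}=\eta/\varepsilon$, the limit is
$$\big((\Phi'_j-2\eta v'_{jd}\zeta_j)_{j<D},\ 2\eta z_d\big).$$
* **Case (c): $P=P'$.** After dividing $\Phi_D$ by $\varepsilon^2$, and viewing $B$ and $E$ as matrices of dimension $D-1$, the limit is
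$$\big(\Phi',\ z^\top(2cB+B\Sigma'B+E)z\big).$$

The substitution and the division affect neither injectivity nor rigidity. If a limit system has one of these properties, so does the system of $\Sigma_\varepsilon$ for small $\varepsilon\neq0$, and Lemma 7 applies. In the inductions below, $\Sigma'$ is chosen so that the induction hypothesis holds for all of its finitely many parameter sets.

**Lemma 8.** *For almost every $\Sigma$, the linear part of (7) is injective if $|P|=D-1$, and also if $|P|=D$ and $P$ contains both a variance and a correlation.*

*Proof.* The column of $L$ belonging to a variance is $(2\lambda_jv_{jd}^2)_j$, and the column belonging to a correlation is $(2v_{jd}v_{ji})_j$. For $D=2$, all $|v_{jd}|=1/\sqrt2$, so the columns are nonzero and the first claim holds.

In any dimension, the first claim implies two cases of the second. If $P$ has exactly one variance, the functional $u\mapsto\sum_ju_j$ vanishes on the $D-1$ independent correlation columns and equals 2 on the variance column. If $P$ has exactly one correlation, use $u\mapsto\sum_j(\lambda_j^{-1}-1)u_j$. By (2), it vanishes on the $D-1$ independent variance columns. On the correlation column it equals $2(\Sigma^{-1})_{di}$, which is nonzero almost everywhere. This also completes $D=2$.

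Now let $D\ge3$. It remains to treat sets of size $D-1$, and sets of size $D$ with at least two parameters of each kind. A variance involves one variable and a correlation involves two, so in both situations there are at most $2D-2$ involvements in total. After relabelling, variable $D$ is involved in at most one parameter. Moreover, removing any parameter from $P$ leaves either $D-2$ parameters, or $D-1$ parameters including both kinds.

In cases (a) and (b), $L'$ is therefore injective by induction. The linear part of the limit system is then injective too, provided we take $z_d\ne0$ in case (b). In case (c), induction gives $\dim\ker L'\le1$. If the kernel is zero, we are done. Otherwise it is spanned by a real vector with matrices $B_0,E_0$, and $2B_0+E_0\ne0$. Choosing $z$ with $z^\top(2B_0+E_0)z\ne0$ makes the linear part of the limit injective. ∎

Together with (2), Lemma 8 shows that for almost every $\Sigma$,

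$$\operatorname{rank}W=D-1,\quad\text{and any }D-1\text{ columns of }W\text{ are independent.}\tag{9}$$

We can now handle changes of arbitrary size.

**Lemma 9.** *For almost every $\Sigma$:*

1. *If $|P|=D-1$, then (7) is rigid.*
2. *If $|P|=D$ and $P$ contains a variance, then (7) has finitely many zeros up to scaling.*

*Proof.* If $P$ contains no variance, then $\Phi=L\theta$, and part 1 follows from Lemma 8. If $D=2$ and $P$ is one variance, the equations are $c\lambda_jb+b^2/2=0$ for $j=1,2$. Subtracting them gives $cb=0$, and hence $b=0$. So part 1 holds for $D=2$. The induction has two steps.

**Part 1 implies part 2 in the same dimension.** We first show that $\theta=0$ is an isolated zero of $\Phi(1,\cdot)$. If $P$ contains a correlation, this follows from Lemma 8. Otherwise $P$ consists of all the variances, and $(Lb)_j=2\lambda_j(Wb)_j$. By (2) and (5),

$$\sum_j(\lambda_j^{-1}-1)\Phi_j(1,b)=Q(b).$$

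This is an identity of polynomials, so it also holds for complex $b$. Suppose that zeros $b_n\ne0$ tend to 0. By (9), a subsequence of $b_n/\|b_n\|$ tends to $t\beta$, where $|t|=1$ and $\beta$ is a real unit vector spanning $\ker W$. Since $Q(b_n)=0$, we get $t^2Q(\beta)=0$, contradicting (6).

By scaling, the zero set $Z\subset\mathbb C^{D+1}$ of $\Phi$ thus coincides with the line $\{\theta=0\}$ near the point $(1,0)$. Let $Y$ be an irreducible component of $Z$. The scaling group is connected, so $Y$ is invariant under it. Being closed, $Y$ contains the origin.

Suppose that $\dim Y\ge2$, and intersect $Y$ with the hyperplane on which one coordinate of $\theta$ vanishes. The intersection is nonempty, so its dimension is at least 1. By part 1, it lies in $\{\theta=0\}$. Hence $(1,0)\in Y$, which is impossible because $Z$ is one-dimensional near that point. Every component therefore has dimension at most 1, and consists of the origin and at most one scaling orbit. There are finitely many components, so part 2 follows.

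**Both parts in dimension $D-1$ imply part 1 in dimension $D$.** We may assume that $P$ contains a variance. As before, we may also assume that variable $D$ is involved in at most one parameter.

*Case (a).* By induction, $\Phi'$ is rigid. The limit system then has injective linear part, and its only nontrivial zero up to scaling is $c=1$, $\theta'=0$, $b_D=-2$. We show that this zero does not persist for $\varepsilon\ne0$. The range of $L'$ has dimension $D-2$ in $\mathbb C^{D-1}$, so it omits some standard basis vector, say the $k$'th. Take $z=v'_k$. Then

$$g=\big((1-\lambda'_j)\zeta_j^2\big)_{j<D}\notin\operatorname{ran}L'.$$

Suppose that the system of $\Sigma_\varepsilon$ has nontrivial zeros along a sequence of nonzero $\varepsilon\to0$. By Lemma 6, we may assume that $c=1$, $\theta'\to0$ and $b_D\to-2$. The upper left block of $N$ is then the matrix $N$ of the smaller problem. Its off-diagonal block is $-2\varepsilon h+o(\varepsilon)$, and its lower right entry is $o(1)$. By (8), the first $D-1$ equations read

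$$0=L'\theta'+o(\|\theta'\|)+4\varepsilon^2g+o(\varepsilon^2).$$

Since $L'$ is injective, $\theta'=O(\varepsilon^2)$. Dividing by $\varepsilon^2$ and taking the limit gives $g\in\operatorname{ran}L'$, a contradiction. So the system of $\Sigma_\varepsilon$ is rigid for small $\varepsilon\ne0$.

*Case (b).* Take $z_d\ne0$. The last limit equation forces $\eta=0$, and the others then force $\theta'=0$ by induction. The same reasoning applies to the linear part, so the limit is rigid.

*Case (c).* By part 2 in dimension $D-1$, the system $\Phi'$ has finitely many nontrivial zeros up to scaling. We claim that at each of them

$$T=2cB+B\Sigma'B+E\ne0.$$

Suppose that $T=0$. Its diagonal gives $b_d\in\{0,-2c\}$ for every $d$. Furthermore,

$$0=\Phi'_j-(v'_j)^\top Tv'_j=2c(\lambda'_j-1)(v'_j)^\top Bv'_j .$$

Divide by $\lambda'_j-1$ and sum over $j$ to get $c\operatorname{tr}B=0$. Since each $b_d$ is $0$ or $-2c$, this forces $B=0$. Then $E=0$ as well, so the zero was trivial. This proves the claim.

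For each of these finitely many symmetric matrices $T$, the polynomial $z^\top Tz$ is nonzero. Choose a real $z$ at which none of them vanishes, and which also satisfies the condition from case (c) of Lemma 8. The limit system is then rigid.

In all three cases, Lemmas 6 and 7 complete the induction. ∎

**Proof of Theorem 2.** For part 1, enlarge $P$ to size $D-1$ and apply the first part of Lemma 9. Part 2 follows from the second part of that lemma, since a scaling orbit has at most one point with $c=1$.

For part 3, suppose first that $P$ contains $D$ correlations. Their columns in $L$ lie in the hyperplane $\sum_ju_j=0$, so they are dependent. This gives a real $E\ne0$ such that $\Sigma_1=\Sigma+tE$ is invisible for all small $t\ne0$. If instead $|P|>D$ and $P$ has fewer than $D$ correlations, then $P$ has a subset of size $D$ containing both kinds of parameter. By Lemma 8, $L$ maps $\mathbb R^P$ onto $\mathbb R^D$. By the implicit function theorem, the real zeros of $\Phi(1,\cdot)$ near 0 form a manifold of dimension $|P|-D\ge1$. ∎

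### Proofs for Section 4

Let $\delta=\max_j|r_j-1|$. By (1), $H_j^2=1-\cosh(\tfrac12\log r_j)^{-1/2}$. Thus $H_j$ is strictly increasing in $|\log r_j|$, and $H_j\le|\log r_j|/4$. Also, $\max_jH_j\to0$ if and only if $\delta\to0$, and in that case $\max_jH_j\sim\delta/4$.

**Proof of Proposition 3.** Define

$$4\gamma=\min_{\beta\in\ker W,\ \|\beta\|_2=1}\ \min_{w\in\mathbb R^D}\|q(\beta)+2Ww\|_\infty.$$

By (2) and (5), the inner minimum is at least $Q(\beta)/\sum_j|1-\lambda_j|$, so $\gamma>0$ by (6). Under (9), the range of $W$ is the whole hyperplane $\sum_j(1-\lambda_j)u_j=0$, and the bound is attained. Statement (9) also shows that $\beta$ has no zero entries. It remains to prove the limit.

Take minimizers $\beta$ and $w$, with $w\perp\ker W$. The vector $b=\varepsilon\beta+\varepsilon^2w$ has $\|b\|_2\ge\varepsilon$, and (4) gives

$$r=\mathbf 1+\varepsilon^2\{q(\beta)+2Ww\}+O(\varepsilon^3).\tag{10}$$

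Hence $\limsup m(\varepsilon)/\varepsilon^2\le\gamma$.

For the lower bound, it now suffices to consider rescalings $a_n=\mathbf 1+b_n$ with $\|b_n\|_2\ge\varepsilon_n\to0$ and $\delta_n=O(\varepsilon_n^2)$. They are bounded, because $\|a\|_2^2=\sum_j\lambda_jr_j$. Every limit point has $r=\mathbf 1$, so $b_n\to0$ by the proof of Proposition 1. By (4), $Wb_n=O(\|b_n\|_2^2)$, so every limit point of $\beta_n=b_n/\|b_n\|_2$ lies in $\ker W$. Using (4) again,

$$\frac{\delta_n}{\varepsilon_n^2}\ge\frac{\delta_n}{\|b_n\|_2^2}\ge\min_w\|q(\beta_n)+2Ww\|_\infty\ge4\gamma-o(1).$$

This proves the limit. ∎

**Proof of Proposition 4.** For part 1, let $S_j=\sum_ty_{j,t}^2/(n\lambda_j)$, and reject if $\max_j|\log S_j|>\gamma\varepsilon_n^2$. For every $a$, the difference $\log S_j-\log r_j$ is distributed as $\log(\chi^2_n/n)$, which is $O_P(n^{-1/2})=o_P(\varepsilon_n^2)$. By Proposition 3, for large $n$ every alternative has $|\log r_j|\ge3\gamma\varepsilon_n^2$ for some $j$. So the risk tends to 0.

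For part 2, we average the likelihood over permutations, as in the broken sample problem (Bai and Hsing, 2005). Write $\varepsilon=\varepsilon_n$, and take $a=\mathbf 1+\varepsilon\beta$ for a unit vector $\beta\in\ker W$. The standardized projections $y_{j,t}/\sqrt{\lambda_j}$ have covariance matrix $I+C$. Here $\|C\|_{\rm op}=O(\varepsilon)$, and $C_{jj}=O(\varepsilon^2)$ by (4).

Permute the $n$ values of each projection independently and uniformly, using permutation matrices $\Pi=(\Pi_1,\dots,\Pi_D)$. This changes neither a marginal test nor the null distribution. The alternative becomes a mixture of the distributions $N(0,I+C_\Pi)$ on $\mathbb R^{Dn}$, where block $(j,k)$ of $C_\Pi$ is $C_{jk}\Pi_j\Pi_k^\top$. Let $\ell$ be the likelihood ratio of the mixture to the null. Every marginal test has risk at least $1-\tfrac12(\mathbb E_0\ell^2-1)^{1/2}$.

For symmetric $C_1,C_2$ of operator norm less than 1, Gaussian integration shows that the likelihood ratios of $N(0,I+C_1)$ and $N(0,I+C_2)$ have inner product $\det(I-C_1C_2)^{-1/2}$ under the null. By invariance of the uniform distribution on permutations,

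$$\mathbb E_0\ell^2=\mathbb E_\Pi\det(I-U)^{-1/2},\qquad U=(C\otimes I_n)\,C_\Pi.$$

When $\|U\|_{\rm op}\le1/2$, the power series of the logarithm gives $-\log\det(I-U)\le\operatorname{tr}U+\|U\|_F^2$. In our case, $\|U\|_F^2\le nD\|C\|_{\rm op}^4=O(n\varepsilon^4)$, and

$$\operatorname{tr}U=n\sum_jC_{jj}^2+\sum_{j\ne k}C_{jk}^2F_{jk},\qquad F_{jk}=\operatorname{tr}(\Pi_j\Pi_k^\top).$$

The first term is $O(n\varepsilon^4)$. Each $F_{jk}$ counts the fixed points of a uniform permutation. Its factorial moments are at most 1, so $\mathbb Ee^{sF_{jk}}\le\exp(e^s-1)$ for $s\ge0$. Hölder's inequality over the $D(D-1)$ pairs now gives

$$\mathbb E_0\ell^2\le\exp\{O(n\varepsilon^4+\varepsilon^2)\}\to1.$$

The test that never rejects has risk 1, so the infimum tends to 1. ∎

**Proof of Theorem 5.** Put $T_k=\sum_{i\le k}(1-\lambda_{j_i})$, so that $T_0=T_D=0$. Condition (3) says that some $T_k$ is positive. For any $u\in\mathbb R^D$, summation by parts gives

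$$\sum_j(1-\lambda_j)u_j=\sum_{k=1}^{D-1}(u_{j_k}-u_{j_{k+1}})\,T_k.\tag{11}$$

*Necessity.* The Cauchy–Schwarz inequality in the inner product defined by $\Sigma$ gives $r_j\ge(v_j^\top Av_j)^2$. For a variance increase, this is at least 1, so the $r_j$ are ordered in the same way as the $H_j$. If they are not all equal, then $a$ is not constant and $Q(a)>0$. By Proposition 1 and (11) with $u=r$, some $T_k$ is positive.

*Sufficiency.* Assume (9), let $\beta$ span $\ker W$, and suppose that $T_k>0$. Choose $u_{j_1}>\dots>u_{j_D}$ with the $k$'th gap so large that (11) is positive. Multiply $u$ by a positive constant so that (11) equals $Q(\beta)$. By (2), (5) and (9), we can write $u=q(\beta)+2Ww$ for some $w$. For small $\varepsilon>0$, the rescaling

$$a=2(\mathbf 1+\varepsilon\beta+\varepsilon^2w)$$

is a variance increase. As in (10), it has $r=4(\mathbf 1+\varepsilon^2u)+O(\varepsilon^3)$, so it produces the required ranking.

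*Counting.* Consider the product of $\sum_{j\in J}(1-\lambda_j)$ over all nonempty proper subsets $J$ of $\{1,\dots,D\}$. It is a symmetric polynomial in the eigenvalues, and hence a polynomial in the correlations. When all correlations equal $1/2$, the numbers $1-\lambda_j$ are $-(D-1)/2,1/2,\dots,1/2$, and the product is nonzero. It is therefore nonzero almost everywhere, and then $T_0,\dots,T_{D-1}$ are distinct for every ranking.

We finish with the classical cyclic shift argument (Spitzer, 1956). Among the $D$ cyclic shifts of a ranking, exactly one has all its proper partial sums negative, namely the one that starts just after the maximum of $T_0,\dots,T_{D-1}$. Exactly $D!/D=(D-1)!$ rankings therefore violate (3). ∎
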